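# A Sharp Threshold for Over-Smoothing under Augmented Forman-Ricci Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fesser and Weber bound the over-smoothing of message-passing graph neural networks (GNNs) in terms of the augmented Forman-Ricci curvature $\mathcal{AF}_4$. Their multi-layer bound requires a regular graph, and for layers with Lipschitz constant one its factor per layer is at least two. We determine how much curvature forces contraction. If every edge of a connected non-bipartite graph of maximum degree $\Delta$ has $\mathcal{AF}_4\ge c\Delta^2$ with $c>3/2$, then each such layer with mean aggregation contracts the diameter of the node features by a factor below $2/3$. Regularity and linearity are not needed. The constant $3/2$ is optimal, and our explicit rate is optimal for infinitely many values of $c$. The threshold is unchanged if $\Delta$ is replaced by the larger degree on each edge. For arbitrarily unbalanced degrees, we show that a small relative curvature deficit $\varepsilon$ bounds the nontrivial random walk spectrum by $2\sqrt\varepsilon+5\varepsilon$, and that the leading term is optimal.

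## 1 Introduction

Repeated message passing can make the representations of different nodes indistinguishable. This effect is called *over-smoothing* (Li et al., 2018). Discrete curvature is used to predict it from local structure, and the augmented Forman-Ricci curvature $\mathcal{AF}_4$ is attractive because it only counts triangles and quadrangles.

The central estimate of Fesser and Weber (2023, Theorem 3.2) concerns an edge $(u,v)$ with degrees $m\ge n$. It bounds the feature difference across the edge, after one layer with sum aggregation, by a constant times the *deficit*
$$\operatorname{def}(u,v)=2mn-3n+3-\mathcal{AF}_4(u,v).$$
Their Proposition 3.3 iterates the estimate for mean aggregation on regular graphs. Both proofs work by cancelling the messages of common neighbors. However, common neighbors contribute only $O(n)$ to a curvature that can be of order $mn$. We will see that, as a result, neither bound improves on what holds without any curvature assumption.

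This leaves open whether large $\mathcal{AF}_4$ forces over-smoothing, and how large it has to be. We answer both questions by using the quadrangles to control the spectrum of the random walk. Table 1 summarizes the results.

| Result | Degrees | Hypothesis on every edge | Factor per layer |
|---|---|---|---|
| Fesser and Weber, Prop. 3.3 | all equal to $d\ge2$ | $\operatorname{def}\le D$ | $3D/(d+1)\ge2$ |
| Theorem 3.2 | may vary | $\mathcal{AF}_4\ge c\Delta^2$, $c>3/2$ | $(r\Delta-1)/(\delta+1)<2/3$ |
| Theorem 3.4(a) | may vary | $\mathcal{AF}_4\ge cm^2$, $c>3/2$ | $(\delta\sqrt{4-2c}+1)/(\delta+1)$ |
| Theorem 3.4(b) | arbitrary ratios | $\operatorname{def}\le2\varepsilon mn$, $\varepsilon\le1/50$ | $(\delta(2\sqrt\varepsilon+5\varepsilon)+1)/(\delta+1)$ |

*Table 1: Bounds for mean aggregation with 1-Lipschitz maps on connected non-bipartite graphs. Here $\delta$ and $\Delta$ are the minimum and maximum degree, and $r=(1-\sqrt{2c-3})/2$. The first row concerns adjacent nodes, the second all pairs of nodes, and the last two the standard deviation.*

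**Related Work.** Oono and Suzuki (2020) and Cai and Wang (2020) derive over-smoothing from spectral bounds, and we follow them in that step. Topping et al. (2022) introduced curvature into the study of over-squashing. Nguyen et al. (2023) proved the over-smoothing estimates for positive Ollivier-Ricci curvature (ORC) on which those of Fesser and Weber are modeled. These estimates, and the $\mathcal{AF}_3$ variants in the appendix of Fesser and Weber, also rest on common neighbors.

More recently, Caich and Abbahaddou (2026) studied over-smoothing through entropic curvature. Micaletto and Nigrelli (2026) found the best ORC bounds available from local data at an edge, and Le and Weber (2026) showed that the degrees and cycle counts of an edge do not determine the sign of its ORC. Our proofs do not pass through ORC, and Theorem 3.4 covers graphs on which ORC is not everywhere positive.

Deriving a spectral gap from a symmetric measure on squares is in the spirit of the Bochner method of Boudou et al. (2006). Local-to-global spectral arguments based on triangles go back to Garland; see Oppenheim (2018). Our Lemma 2 combines a drift condition with a local Poincaré inequality, following the scheme of Bakry et al. (2008). We are not aware of earlier versions of the threshold or the rates below.

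**Contributions.**

- We prove that $\frac32\Delta^2$ is the threshold at which $\mathcal{AF}_4$ forces uniform exponential over-smoothing. Above it, we improve the two bounds of Fesser and Weber by factors of order $\Delta$, for all pairs of nodes and without regularity (Theorem 3.2, Proposition 3.3).
- We prove contraction under hypotheses that involve only the degrees on each edge. One has the sharp threshold, and the other has the sharp leading-order rate (Theorem 3.4, Proposition 3.5).

## 2 Background and Notation

Throughout, $G=(V,E)$ is finite, simple and connected, with at least one edge. A node $u$ has neighborhood $\mathcal N_u$ and degree $d_u$, and $\tilde{\mathcal N}_u=\mathcal N_u\cup\{u\}$. We write $\operatorname{vol}(S)=\sum_{u\in S}d_u$. The degrees on a given edge are denoted by $m\ge n$.

### 2.1 Message-Passing Graph Neural Networks

We consider layers
$$\mathbf X_u^{k+1}=\phi_k\Big(\bigoplus_{p\in\tilde{\mathcal N}_u}\psi_k(\mathbf X_p^k)\Big),$$
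where the features lie in Euclidean spaces and $\bigoplus$ is the sum or the mean. The update $\phi_k$ is always $L$-Lipschitz.

### 2.2 Discrete Ricci Curvature on Graphs

If the edge $(u,v)$ lies in $t$ triangles and $q$ quadrangles, then
$$\mathcal{AF}_4(u,v)=4-m-n+3t+2q.$$
We allow quadrangles to have chords. Counting only chordless ones lowers $\mathcal{AF}_4$, so Theorems 3.2 and 3.4 also hold under that convention. We will use the related count
$$W(u,v)=\big|\{(x,y)\in\mathcal N_u\times\mathcal N_v:x\sim y\}\big|\le mn.$$

### 2.3 Over-smoothing

Let $\tilde\pi$ be the probability distribution proportional to $d_u+1$. We measure the spread of the features by their diameter and their standard deviation:
$$\operatorname{diam}(\mathbf X)=\max_{u,v}|\mathbf X_u-\mathbf X_v|,\qquad \sigma(\mathbf X)^2=\frac12\sum_{u,v}\tilde\pi_u\tilde\pi_v|\mathbf X_u-\mathbf X_v|^2.$$

Let $P$ be the transition matrix of the simple random walk, with stationary distribution $\pi_u=d_u/(2|E|)$. We write $\lambda(G)$ for the largest modulus of an eigenvalue of $P$ other than $\pm1$, or $0$ if there is none. The eigenvalue $-1$ occurs exactly when $G$ is bipartite.

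Our statements about GNNs exclude bipartite graphs. Some such exclusion is necessary: on $K_{d,d}$, mean aggregation has the eigenvalue $-(d-1)/(d+1)$.

## 3 Characterizing Over-smoothing with $\mathcal{AF}_4$

We first separate the roles of triangles and quadrangles. All proofs are in the appendix.

**Proposition 3.1.** Every edge satisfies
$$\mathcal{AF}_4=2W-3(m+n-2-t)\le2W,$$
$$\operatorname{def}=2(mn-W)+3(m-1-t)\ge m+n-2.$$

Suppose that $|\psi_k(\mathbf x)|\le M|\mathbf x|$ and that the features have norm at most $C$. Theorem 3.2 of Fesser and Weber, with the constant from its proof, reads
$$|\mathbf X_u^{k+1}-\mathbf X_v^{k+1}|\le LMC\operatorname{def}(u,v).$$
By Proposition 3.1, this is never below the bound $LMC(m+n-2)$ given by the triangle inequality.

Large curvature at one edge is not enough to do better. An edge of $K_{d,d}$ has $\mathcal{AF}_4=(2-o(1))d^2$ and no common neighbors, so the triangle inequality is attained there. We therefore assume a curvature bound on every edge, as Fesser and Weber do in their Proposition 3.3.

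### 3.1 The Threshold

**Theorem 3.2.** Let $3/2<c\le2$ and put
$$r=\frac{1-\sqrt{2c-3}}2<\frac12.$$
Suppose that every edge satisfies $\mathcal{AF}_4\ge c\Delta^2$, or merely $2W\ge c\Delta^2$. Then $\lambda(G)\le r$. If $G$ is not bipartite, the following also hold.

(i) $|V|\le\delta+r\Delta$.

(ii) If $\bigoplus$ is the sum, $|\psi_k(\mathbf x)|\le M|\mathbf x|$ for all $\mathbf x$, and $|\mathbf X_p^k|\le C$ for all $p$, then for all $u,v\in V$,
$$|\mathbf X_u^{k+1}-\mathbf X_v^{k+1}|\le2LMC\,(r\Delta-1).$$

(iii) If $\bigoplus$ is the mean and every $\psi_k$ is $M$-Lipschitz, then for all $k\ge1$,
$$\operatorname{diam}(\mathbf X^k)\le\Big(LM\,\frac{r\Delta-1}{\delta+1}\Big)^k\operatorname{diam}(\mathbf X^0),\qquad\text{where }\frac{r\Delta-1}{\delta+1}<\frac23.$$

To compare the bounds, take a non-bipartite $d$-regular graph whose largest deficit is $D<d^2/2$. The theorem applies with $c=2-D/d^2$, and then $r\le D/d^2$. Part (ii) replaces the uniform one-layer bound $LMCD$ by $2LMCD/d$. Part (iii) replaces the factor $3LMD/(d+1)$ by one that is at least $3d$ times smaller.

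The next result shows that the threshold and the rate are sharp. In all examples, $\phi_k$ and $\psi_k$ are identity maps.

**Proposition 3.3.**

(a) For every even $\Delta\ge2$ and odd $N\ge5$, there is a non-bipartite, triangle-free, $\Delta$-regular graph with
$$2W=\tfrac32\Delta^2,\qquad\mathcal{AF}_4=\tfrac32(\Delta-2)^2$$
on every edge, and with nonconstant features such that mean aggregation gives $\mathbf X^k=\mu^k\mathbf X^0$ for some $\mu\ge\cos(2\pi/N)$.

(b) Let $r=1/j$ for an integer $j\ge3$, and let $c=2(1-r+r^2)$. There are non-bipartite regular graphs of arbitrarily large degree, with $2W=c\Delta^2$ and $\mathcal{AF}_4\ge c\Delta^2-6\Delta$ on every edge, for which $\lambda(G)=r$ and (i)–(iii) are attained with equality.

The transition is therefore discontinuous. On regular graphs with $L=M=1$, the worst-case factor per layer is at most $1/2$ for every $c>3/2$, and its supremum is $1$ for every $c<3/2$.

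### 3.2 Graphs with Unbalanced Degrees

The hypothesis of Theorem 3.2 forces all degrees to be comparable. We now compare the curvature of an edge only with the degrees of its endpoints.

**Theorem 3.4.** We have $\lambda(G)\le\rho<1$ in each of the following cases.

(a) Every edge has $\mathcal{AF}_4\ge cm^2$, where $3/2<c\le2$, and $\rho=\sqrt{4-2c}$.

(b) Every edge has $\operatorname{def}\le2\varepsilon mn$, where $0<\varepsilon\le1/50$, and $\rho=2\sqrt\varepsilon+5\varepsilon$.

In either case, if $G$ is not bipartite, $\bigoplus$ is the mean and every $\psi_k$ is $M$-Lipschitz, then
$$\sigma(\mathbf X^k)\le\Big(LM\,\frac{\delta\rho+1}{\delta+1}\Big)^k\sigma(\mathbf X^0).$$

The threshold in (a) is sharp by Proposition 3.3(a). Part (b) allows unbounded degree ratios and unbounded diameter. On regular graphs, its hypothesis gives $\lambda(G)\le\varepsilon+O(\varepsilon^2)$ by Theorem 3.2. In general, both the square root and its coefficient are necessary.

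**Proposition 3.5.** Let $0<\varepsilon\le1/4$ and $\eta>0$. There is a non-bipartite graph with $\operatorname{def}\le2\varepsilon mn$ on every edge such that both $P$ and the mean aggregation matrix have second largest eigenvalue greater than $2\sqrt\varepsilon-\eta$. It can be chosen with arbitrarily large diameter and minimum degree, and with edges of non-positive ORC (for the uniform measures on neighborhoods).

## 4 Discussion

Quadrangles do not make the endpoints of an edge receive the same messages, but enough of them on every edge constrain the whole graph. Above the threshold, a non-bipartite graph has fewer than $3\Delta/2$ nodes, a conclusion reminiscent of Freiman's $3/2$ theorem in additive combinatorics. Just below the threshold, it can have arbitrarily large diameter.

The same transition governs the bottlenecks associated with over-squashing. Under the hypothesis of Theorem 3.2, the easy direction of Cheeger's inequality shows that at least $\operatorname{vol}(S)/4$ edges leave every set $S$ with $\operatorname{vol}(S)\le|E|$. The graphs of Proposition 3.3(a) have cuts for which this ratio is $O(1/N)$.

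## 5 Limitations

Our hypotheses concern every edge and are restrictive for sparse real-world graphs. We make no empirical claims. The rate in Theorem 3.2 is shown to be optimal only when $1/r$ is an integer, and we do not claim that the rate in Theorem 3.4(a) is optimal. We do not know whether Theorem 3.4(b) holds with $\rho=2\sqrt\varepsilon$ for all $\varepsilon<1/4$.

## References

- D. Bakry, F. Barthe, P. Cattiaux, A. Guillin. A simple proof of the Poincaré inequality for a large class of probability measures. *Electron. Commun. Probab.*, 2008.
- A.-S. Boudou, P. Caputo, P. Dai Pra, G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.*, 2006.
- C. Cai, Y. Wang. A note on over-smoothing for graph neural networks. arXiv:2006.13318, 2020.
- R. Caich, Y. Abbahaddou. Local-global geometric insights for graph neural networks via entropic curvature. arXiv:2607.22381, 2026.
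- L. Fesser, M. Weber. Mitigating over-smoothing and over-squashing using augmentations of Forman-Ricci curvature. arXiv:2309.09384, 2023.
- T. Le, M. Weber. The role of edge geometry in graph neural networks. arXiv:2612.16705, 2026.
- Q. Li, Z. Han, X.-M. Wu. Deeper insights into graph convolutional networks for semi-supervised learning. *AAAI*, 2018.
- G. Micaletto, T. Nigrelli. Local limits and fast bounds for Ollivier-Ricci curvature. arXiv:2603.13535, 2026.
- K. Nguyen, H. Nong, V. Nguyen, N. Ho, S. Osher, T. Nguyen. Revisiting over-smoothing and over-squashing using Ollivier-Ricci curvature. *ICML*, 2023.
- K. Oono, T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. *ICLR*, 2020.
- I. Oppenheim. Local spectral expansion approach to high dimensional expanders part I: Descent of spectral gaps. *Discrete Comput. Geom.*, 2018.
- J. Topping, F. Di Giovanni, B. P. Chamberlain, X. Dong, M. M. Bronstein. Understanding over-squashing and bottlenecks on graphs via curvature. *ICLR*, 2022.

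## A Appendix

We write $\mathbb P$ and $\mathbb E$ for the law and expectation of the stationary three-step walk $(x,u,v,y)$. Each such walk has probability $1/(2|E|d_ud_v)$. Its middle edge $(u,v)$ is a uniform directed edge, and given this edge, $x$ and $y$ are independent and uniform on $\mathcal N_u$ and $\mathcal N_v$. We call the walk *closed* if $x\sim y$ and *open* otherwise. Given $(u,v)$, it is closed with probability $W(u,v)/(d_ud_v)$.

Eigenfunctions $f$ of $P$ are real and normalized in $L^2(\pi)$. If $Pf=\lambda f$, the expected product of the values of $f$ at two positions $j$ steps apart is $\lambda^j$.

### A.1 Proofs of the results in the main text

#### A.1.1 Proposition 3.1

*Proof.* Exactly $m+n-1$ of the pairs counted by $W$ have $x=v$ or $y=u$. The others correspond to the quadrangles through $(u,v)$. Thus $W=q+m+n-1$, and both identities follow by substitution.

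The first inequality follows from $t\le n-1$. For the second, each common neighbor $x$ gives a non-adjacent pair $(x,x)$, so $mn-W\ge t$. Hence
$$\operatorname{def}\ge3m-3-t\ge3m-n-2\ge m+n-2.\qquad\square$$

#### A.1.2 Theorem 3.2

*Proof.* Put $\alpha=c/2=1-r+r^2>3/4$. By Proposition 3.1, $W\ge\alpha\Delta^2$ on every edge. Let $Pf=\lambda f$ with $|\lambda|<1$.

**Step 1: $|\lambda|<1/2$.** Suppose that $|\lambda|\ge1/2$. Then the quadratic form
$$Q(a,a')=a^2+a'^2+\frac{aa'}\lambda$$
is nonnegative. Write $(z_0,z_1,z_2,z_3)=(f(x),f(u),f(v),f(y))$ and
$$s=z_0+z_2-2\lambda z_1,\qquad s'=z_1+z_3-2\lambda z_2.$$
Define two nonnegative functions of the walk:
$$I=Q(z_2-\lambda z_1,\ z_1-\lambda z_2),\qquad J=Q(s,s').$$

Consider any measure on walks for which $\int z_iz_j=b_{|i-j|}$ depends only on $|i-j|$. Expanding gives
$$\begin{aligned}
\lambda\textstyle\int I&=2\lambda^3b_0+(1-3\lambda^2)b_1,\\
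\textstyle\int s^2=\int s'^2&=(2+4\lambda^2)b_0-8\lambda b_1+2b_2,\\
\textstyle\int ss'&=-4\lambda b_0+(3+4\lambda^2)b_1-4\lambda b_2+b_3.
\end{aligned}$$
Therefore $\lambda\int J=8\lambda^3b_0+(3-12\lambda^2)b_1+b_3$, that is,
$$\int J=4\int I+\frac{b_3-b_1}\lambda.\tag{1}$$

For the measure $\mathbb P$ we have $b_j=\lambda^j$. Hence $\mathbb EI=1-\lambda^2$ and $\mathbb EJ=3(1-\lambda^2)$.

Now let $\nu$ give mass $1/(2|E|\Delta^2)$ to each closed walk and no mass to open walks. Then $\nu\le\mathbb P$. Moreover, $\nu$ is invariant under the rotation $(x,u,v,y)\mapsto(u,v,y,x)$, so (1) applies to $\nu$ with $b_3=b_1$. Finally, $I$ depends only on the middle edge, and each directed middle edge has $\nu$-mass at least $\alpha/(2|E|)$. Combining these facts,
$$3(1-\lambda^2)=\mathbb EJ\ \ge\ \int J\,d\nu=4\int I\,d\nu\ \ge\ 4\alpha\,\mathbb EI=4\alpha(1-\lambda^2).$$
This contradicts $\alpha>3/4$.

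**Step 2: $|\lambda|\le r$.** For an edge $(u,v)$, there are $W(u,v)$ walks of length three from $u$ to $v$. Thus
$$P^3(u,v)\ge\frac{W(u,v)}{d_u\Delta^2}\ge\alpha P(u,v).$$
The matrix $P^3-\alpha P$ is therefore nonnegative with row sums $1-\alpha$, which gives $|\lambda^3-\alpha\lambda|\le1-\alpha$. In particular,
$$|\lambda|(1-\lambda^2)\le(1-\alpha)(1+|\lambda|),$$
so $|\lambda|(1-|\lambda|)\le1-\alpha=r(1-r)$. Both $|\lambda|$ and $r$ are below $1/2$, so $|\lambda|\le r$.

**Step 3: part (i).** Assume from now on that $G$ is not bipartite. By Step 2, $P^4\ge\alpha P^2$ entrywise. Together with the spectral decomposition, this gives
$$\alpha P^2(u,u)\le P^4(u,u)\le\pi_u+r^2\big(P^2(u,u)-\pi_u\big)$$
for every $u$. Since $\alpha-r^2=1-r$, we obtain
$$\frac1{d_u}\sum_{x\in\mathcal N_u}\frac1{d_x}=P^2(u,u)\le(1+r)\frac{d_u}{\operatorname{vol}(V)}.$$
By Cauchy–Schwarz, the left side is at least $d_u/\operatorname{vol}(\mathcal N_u)$. Hence $\operatorname{vol}(V)\le(1+r)\operatorname{vol}(\mathcal N_u)$. Choosing $u$ of degree $\delta$ yields
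$$\delta(|V|-\delta)\le\operatorname{vol}(V\setminus\mathcal N_u)\le r\operatorname{vol}(\mathcal N_u)\le r\delta\Delta,$$
which is (i).

**Step 4: parts (ii) and (iii).** By (i), any two nodes satisfy
$$|\tilde{\mathcal N}_u\setminus\tilde{\mathcal N}_v|\le|V|-\delta-1\le r\Delta-1.$$
After common terms cancel, the difference of the sums at $u$ and $v$ has at most $2(r\Delta-1)$ terms, each of norm at most $MC$. This proves (ii).

For (iii), let $d_u\ge d_v$. The uniform distributions on $\tilde{\mathcal N}_u$ and $\tilde{\mathcal N}_v$ have total variation distance
$$\frac{|\tilde{\mathcal N}_u\setminus\tilde{\mathcal N}_v|}{d_u+1}\le\frac{r\Delta-1}{\delta+1}.$$
By an optimal coupling, the two means differ by at most this number times $M\operatorname{diam}(\mathbf X^k)$. Apply $\phi_k$ and iterate. Finally, an edge at a node of degree $\delta$ has $\alpha\Delta^2\le W\le\delta\Delta$. So $\delta>3\Delta/4$, and the factor is below $2/3$. $\square$

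#### A.1.3 Proposition 3.3

*Proof.* (a) Take independent sets $V_i$, $i\in\mathbb Z/N\mathbb Z$, of size $\Delta/2$, and join consecutive sets completely. For an edge between $V_i$ and $V_{i+1}$, the non-adjacent pairs in $\mathcal N_u\times\mathcal N_v$ are exactly $V_{i-1}\times V_{i+2}$. Thus $W=3\Delta^2/4$ and $t=0$, and Proposition 3.1 gives the value of $\mathcal{AF}_4$. The feature equal to $\cos(2\pi i/N)$ on $V_i$ is an eigenvector of mean aggregation with eigenvalue
$$\mu=\frac{1+\Delta\cos(2\pi/N)}{\Delta+1}\ge\cos(2\pi/N).$$

(b) Take the complete multipartite graph with $j+1$ parts of size $s$. Then $\Delta=js$, $r\Delta=s$ and $|V|=\Delta+r\Delta$. A pair in $\mathcal N_u\times\mathcal N_v$ is non-adjacent exactly when it lies within one of the $j-1$ parts containing neither $u$ nor $v$. So
$$W=\Delta^2-(j-1)s^2=(1-r+r^2)\Delta^2,$$
and Proposition 3.1 gives $\mathcal{AF}_4\ge c\Delta^2-6\Delta$.

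Assign the feature $C$ to one part, $-C$ to another and $0$ to the rest. This vector is multiplied by $-r$ under $P$, by $-(s-1)$ under sum aggregation, and by $-(s-1)/(\Delta+1)$ under mean aggregation. All the bounds are therefore attained. $\square$

#### A.1.4 Theorem 3.4

*Proof.* We use Lemmas 1 and 2 from Section A.2, with the notation $\Gamma$ and $\theta$ introduced there. Let $Pf=\lambda f$ with $|\lambda|<1$.

**Part (a).** The *ratio* of an edge is $\tau=n/m$. From $cm^2\le2W\le2mn$ we get $\tau>3/4$. In each class of Lemma 1, choose a representative whose middle edge has the smallest ratio.

Consider a representative with $d_u=\tau d_v$; the case $d_v=\tau d_u$ is symmetric. The edges $(v,y)$ and $(u,x)$ have ratio at least $\tau$. Hence $d_u/d_y\in[\tau^2,1]$ and $d_v/d_x\in[1,\tau^{-2}]$. It follows that
$$\theta^2\le\frac{(1-\tau^2)^4}{\tau^4}=(1-\tau)^4\Big(1+\frac1\tau\Big)^4\le(1-\tau)\frac{(7/3)^4}{4^3}\le1-\tau.$$
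Since $\theta$ vanishes on open walks,
$$\mathbb E\big[(\mathbf 1_{\rm open}+\theta)^2\,\big|\,u,v\big]\le1-\frac W{mn}+(1-\tau)\frac W{mn}=1-\frac W{m^2}\le1-\frac c2.$$
Lemma 1 now gives $|\lambda|\le2\sqrt{1-c/2}=\sqrt{4-2c}$.

**Part (b).** By Proposition 3.1, $W\ge(1-\varepsilon)mn$ on every edge. Equivalently, every directed edge $(a,b)$ satisfies
$$\frac1{d_a}\sum_{z\in\mathcal N_a}|\mathcal N_b\setminus\mathcal N_z|\le\varepsilon d_b.\tag{2}$$
This time choose representatives with $d_u\le d_y$ and $d_v\le d_x$. Then, on every walk,
$$0\le\theta\le\min\Big\{\frac{|\mathcal N_y\setminus\mathcal N_u|}{d_y},\ \frac{|\mathcal N_x\setminus\mathcal N_v|}{d_x}\Big\}.$$
Given $(v,y)$, the node $u$ is uniform on $\mathcal N_v$, so (2) implies $\mathbb E[\theta\mid v,y]\le\varepsilon$. Likewise $\mathbb E[\theta\mid x,u]\le\varepsilon$. As
$$|\Gamma|\le f(x)^2+f(u)^2+f(v)^2+f(y)^2,$$
we get $|\mathbb E[\Gamma\theta]|\le4\varepsilon$. Lemma 1 with $w=\mathbf 1_{\rm open}$ then gives
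$$F(|\lambda|)\le4\varepsilon,\qquad\text{where }F(z)=(1-z^2)(z-2\sqrt\varepsilon).$$

We have $\rho=2\sqrt\varepsilon+5\varepsilon<0.39$. Hence $F(\rho)=5\varepsilon(1-\rho^2)>4\varepsilon$, and also $F(\sqrt3/2)>0.14>4\varepsilon$. Since $F''(z)=4\sqrt\varepsilon-6z$, the function $F$ is concave on $[\rho,\sqrt3/2]$ and so exceeds $4\varepsilon$ on that whole interval. Lemma 2 gives $|\lambda|\le\sqrt3/2$. Therefore $|\lambda|<\rho$.

**Contraction.** The mean aggregation matrix $\tilde P$ is self-adjoint in $L^2(\tilde\pi)$. Let $A$ be the adjacency matrix. As $G$ is not bipartite, every $g:V\to\mathbb R$ satisfies
$$g^\top Ag+g^\top g\ge-\rho\sum_u(d_u+1)g_u^2.$$
So all eigenvalues of $\tilde P$ are at least $-\rho$. Also,
$$\sum_{\{u,v\}\in E}(g_u-g_v)^2\ge(1-\rho)\min_{a\in\mathbb R}\sum_ud_u(g_u-a)^2\ge\frac{(1-\rho)\delta}{\delta+1}\min_{a\in\mathbb R}\sum_u(d_u+1)(g_u-a)^2.$$
So the second largest eigenvalue of $\tilde P$ is at most $\tilde\rho=(\delta\rho+1)/(\delta+1)\ge\rho$.

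Applying this to each coordinate gives $\sigma(\tilde P\mathbf Y)\le\tilde\rho\,\sigma(\mathbf Y)$. By the definition of $\sigma$, the maps $\psi_k$ and $\phi_k$ multiply it by at most $M$ and $L$. Iterating proves the claim. $\square$

#### A.1.5 Proposition 3.5

*Proof.* For a rational $g>1$, put $p=g^2/(1+g^2)$. Choose $g$ so that $p(1-p)$ is below $\varepsilon$ and as close to it as desired. Let $N=2\ell+2$, and take disjoint sets $V_0,\dots,V_N$ of integer sizes $sg^i$. Join consecutive sets completely and make $V_N$ a clique.

As $s\to\infty$, the quantity $1-W/(mn)$ has the following limits.

| Edge | Limit |
|---|---|
| between $V_0$ and $V_1$ | $0$ |
| between $V_i$ and $V_{i+1}$, $1\le i\le N-2$ | $p(1-p)$ |
| between $V_{N-1}$ and $V_N$ | $(1-p)g/(1+g)$ |
| within $V_N$ | $(1+g)^{-2}$ |

All are at most $p(1-p)$, because $g>1$. By Proposition 3.1,
$$\frac{\operatorname{def}}{2mn}\le1-\frac W{mn}+\frac3{2n},$$
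so $\operatorname{def}\le2\varepsilon mn$ on every edge once $s$ is large.

Compress $P$ to functions that are constant on each set and supported on $V_1\cup\dots\cup V_\ell$. The result is a tridiagonal matrix with zero diagonal and off-diagonal entries $p$ and $1-p$. Its largest eigenvalue is
$$\mu=2\sqrt{p(1-p)}\cos\frac\pi{\ell+1}.$$
The same holds on $V_{\ell+2}\cup\dots\cup V_{2\ell+1}$. No edge joins these two supports, so the min-max principle shows that the second largest eigenvalue of $P$ is at least $\mu$.

The same bound holds for $\tilde P$, since replacing $d_u$ by $d_u+1$ only increases the denominator of the Laplacian Rayleigh quotient. For suitable $g$ and large $\ell$, we have $\mu>2\sqrt\varepsilon-\eta$.

The diameter and the minimum degree grow with $\ell$ and $s$. Finally, the function equal to $i$ on $V_i$ is 1-Lipschitz. Its neighborhood averages differ by exactly $1$ across the edges in the second row of the table. The transport distance there is at least $1$, so their ORC is non-positive. $\square$

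### A.2 Auxiliary results

#### A.2.1 Lemma 1

The closed walks with $x\ne v$ and $u\ne y$ split into classes of four under the swaps $x\leftrightarrow v$ and $u\leftrightarrow y$. The middle edges in a class are the four edges of a quadrangle. Choose one representative from each class. Put
$$\theta=\Big(1-\frac{d_u}{d_y}\Big)\Big(1-\frac{d_v}{d_x}\Big)$$
on the representatives, and $\theta=0$ on all other walks.

**Lemma 1.** Let $Pf=\lambda f$ and $\Gamma=(f(x)-f(v))(f(u)-f(y))$. Then
$$\lambda(1-\lambda^2)=\mathbb E[\Gamma(\mathbf 1_{\rm open}+\theta)].$$
Moreover, if a function $w$ on walks satisfies $\mathbb E[w^2\mid u,v]\le\beta$ for every middle edge, then
$$|\mathbb E[\Gamma w]|\le2\sqrt\beta\,(1-\lambda^2).$$

*Proof.* Expanding gives $\mathbb E\Gamma=\lambda-\lambda^3$. We have $\Gamma=0$ if $x=v$ or $u=y$. Each swap changes the sign of $\Gamma$, so the class of a representative $(x,u,v,y)$ contributes
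$$\frac\Gamma{2|E|}\Big(\frac1{d_u}-\frac1{d_y}\Big)\Big(\frac1{d_v}-\frac1{d_x}\Big)=\frac{\Gamma\theta}{2|E|d_ud_v}$$
to $\mathbb E\Gamma$. This proves the identity.

The two factors of $\Gamma$ are independent given $(u,v)$. By Cauchy–Schwarz and the AM–GM inequality,
$$\big|\mathbb E[\Gamma w\mid u,v]\big|\le\frac{\sqrt\beta}2\,\mathbb E\big[(f(x)-f(v))^2+(f(u)-f(y))^2\,\big|\,u,v\big].$$
Each of the two squares has unconditional expectation $2(1-\lambda^2)$. $\square$

#### A.2.2 Lemma 2

**Lemma 2.** If $W\ge\frac{49}{50}mn$ on every edge, then $\lambda(G)^2\le3/4$.

*Proof.* Put $\varepsilon=1/50$, so that (2) holds. We may assume that $G$ is bipartite. Otherwise we pass to its bipartite double cover, which is connected and has the same degrees, the same values of $W$ and the same $\lambda(G)$.

**Step 1: a core.** Choose an edge $(a,b)$ maximizing $d_ad_b$. For a node $z$, let $z^*$ be whichever of $a,b$ lies on the same side as $z$. Define
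$$h(z)=\frac{d_z}{d_{z^*}},\qquad\gamma(z)=\frac{|\mathcal N_{z^*}\setminus\mathcal N_z|}{d_{z^*}},\qquad S=\{z:\gamma(z)\le1/4\}.$$
Clearly $h\ge1-\gamma$. By maximality, $h(u)h(v)\le1$ on every edge, and so $h\le1$ on $\mathcal N_a\cup\mathcal N_b$. By (2), $\gamma$ has average at most $\varepsilon$ on each of $\mathcal N_a$ and $\mathcal N_b$. We need two facts.

(F1) *If $\gamma(z)<1$, then $z$ has a neighbor $y$ with $h(y)\le1$ and $\gamma(y)\le\varepsilon/(1-\gamma(z))$.* Indeed, minimize $\gamma$ over $\mathcal N_z\cap\mathcal N_{z^*}$, which is a fraction $1-\gamma(z)$ of $\mathcal N_{z^*}$.

(F2) *If $u\sim v$ and $\beta>\gamma(v)$, then $P(u,\{\gamma>\beta\})\le\varepsilon h(v)/(\beta-\gamma(v))$.* Indeed, each $x\in\mathcal N_u$ satisfies $\gamma(x)\le\gamma(v)+|\mathcal N_v\setminus\mathcal N_x|/d_{v^*}$. Now use (2) and Markov's inequality.

By (F1), each $v\in S$ has a neighbor $y$ with $\gamma(y)\le2/75$. Thus $v$ has a neighbor in $S$, and
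$$h(v)\le\frac1{h(y)}\le\frac{75}{73}\qquad(v\in S).\tag{3}$$

**Step 2: drift towards the core.** Let $\ell(u)$ be the distance from $u$ to $S$. We claim that
$$P^2\big(u,\{z:\ell(z)\ge\max(\ell(u),1)\}\big)\le\frac16\qquad(u\in V).\tag{4}$$

First let $\ell(u)\le1$, so that $u$ has a neighbor in $S$. By (F2) and (3), $P(u,\{\gamma>3/4\})\le3/73$. If $\gamma(x)\le3/4$, then (F1) gives a neighbor $y$ of $x$ with $h(y)\le1$ and $\gamma(y)\le4\varepsilon$. So (F2) gives
$$P(x,V\setminus S)\le\frac\varepsilon{1/4-4\varepsilon}=\frac2{17}.$$
Hence $P^2(u,V\setminus S)\le3/73+2/17<1/6$.

Now let $\ell(u)=j\ge2$ and argue by induction on $j$. Take a neighbor $v$ with $\ell(v)=j-1$, and run independent two-step walks from $u$ and $v$. Each step preserves adjacency with probability at least $1-\varepsilon$, so the endpoints are non-adjacent with probability at most $2\varepsilon$.

By induction, the walk from $v$ ends in $\{\ell\le j-2\}$ with probability at least $5/6$. No edge joins this set to $\{\ell\ge j\}$. Thus $\frac56P^2(u,\{\ell\ge j\})\le2\varepsilon$, which proves (4).

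**Step 3: a Poincaré inequality.** Let $U$ be the side containing $a$, and let $S_0=S\cap U$. For $u,w\in U$ and $g:U\to\mathbb R$, put
$$\omega(u,w)=d_uP^2(u,w)=\sum_{x\in\mathcal N_u\cap\mathcal N_w}\frac1{d_x},\qquad\mathcal E(g)=\sum_{\{u,w\}\subseteq U}\omega(u,w)(g_u-g_w)^2.$$
Suppose that $\sum_{u\in S_0}g_u=0$. We bound the contributions of two disjoint families of pairs to $\mathcal E(g)$.

*Pairs within $S_0$.* Markov's inequality on $\mathcal N_b$ gives $|S_0|\ge(1-4\varepsilon)d_b=\frac{23}{25}d_b$. Any two nodes of $S_0$ have at least $d_a/2$ common neighbors in $\mathcal N_a$, each of degree at most $d_b$. So $\omega\ge d_a/(2d_b)$ on these pairs. By (3), they contribute at least
$$\frac{d_a}{2d_b}|S_0|\sum_{u\in S_0}g_u^2\ \ge\ \frac{23}{50}\cdot\frac{73}{75}\sum_{u\in S_0}d_ug_u^2\ \ge\ \frac5{12}\sum_{u\in S_0}d_ug_u^2.$$

*Pairs with $\ell(u)>\ell(w)$.* We use $(g_u-g_w)^2\ge\frac12g_u^2-g_w^2$. By (4), each $u\in U\setminus S_0$ has total weight at least $5d_u/6$ to nodes with smaller $\ell$. Also, each $w\in U$ has total weight at most $d_w/6$ to nodes with larger $\ell$. These pairs therefore contribute at least
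$$\frac5{12}\sum_{u\in U\setminus S_0}d_ug_u^2-\frac16\sum_{w\in U}d_wg_w^2.$$

Adding the two contributions gives $\mathcal E(g)\ge\frac14\sum_{u\in U}d_ug_u^2$.

Finally, let $Pf=\lambda f$ with $0<|\lambda|<1$. Then $f$ does not vanish identically on $U$. It is orthogonal to the eigenfunctions for $\pm1$, so $\sum_{u\in U}d_uf(u)=0$. Let $g$ be $f|_U$ minus its unweighted average on $S_0$. Then
$$(1-\lambda^2)\sum_{u\in U}d_uf(u)^2=\mathcal E(g)\ge\frac14\sum_{u\in U}d_ug_u^2\ge\frac14\sum_{u\in U}d_uf(u)^2.$$
Hence $\lambda^2\le3/4$. $\square$
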